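# Linear Regression with Unknown Truncation for Arbitrary Features and Any Survival Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated linear regression asks for a regressor $w^\star\in\mathbb R^d$ given only those samples $(x,y)$ that lie in a survival set. For an unknown set made of $k$ intervals of responses, Kouridakis, Mehrotra, Kalavasis and Caramanis gave the first polynomial-time algorithm. It needs sub-Gaussian features and a constant survival probability $\alpha$, and the degree of the polynomial grows with the sub-Gaussian norm and with $1/\alpha$.

We remove both assumptions. For every feature distribution and every $\alpha>0$, we recover $w^\star$ to accuracy $\varepsilon$ in polynomial time from
$$\widetilde O\Big(\frac{d+k\min\{d,\log(e/\alpha)\}}{\vartheta\,\varepsilon^2}\Big)$$
samples. Here $\vartheta$ is a clipped Fisher information, which is positive exactly when $w^\star$ is identifiable. The bound with $\log(e/\alpha)$ also holds when survival depends on the features, through $k$ unknown boxes that each involve the response and a constant number of features.

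## 1 Introduction

A regression fitted to filtered data is biased, and the analyst often does not know the filter. In *truncated linear regression*, a feature vector $x\sim\mathcal D$ receives the response $y=\langle w^\star,x\rangle+\xi$ with $\xi\sim\mathcal N(0,1)$. The pair is recorded only if it lies in a survival set $S^\star$. We wish to estimate $w^\star$ knowing neither $\mathcal D$ nor $S^\star$.

**Prior Work.** Daskalakis, Gouleakis, Tzamos and Zampetakis [DGTZ19] gave an efficient algorithm for known $S^\star$. For unknown $S^\star$ and non-Gaussian features, the best guarantee we know is the main theorem of Kouridakis, Mehrotra, Kalavasis and Caramanis [KMKC26]. There a sample survives when $y$ lies in a union of $k$ intervals, and three assumptions are made.

1. A sample survives with probability at least $\alpha$.
2. $\mathcal D$ is $\sigma$-sub-Gaussian with mean of norm at most $\beta$, and $\|w^\star\|\le R$.
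3. The observed features satisfy $\mathbb E[xx^\top]\succeq\rho^2I$.

Their sample complexity and running time are
$$\mathrm{poly}\big(d,R,k,1/\varepsilon,\log(1/\delta)\big)^{\mathrm{poly}(\sigma,\beta,1/\rho,1/\alpha)} .$$
This is polynomial only for light-tailed features and mild truncation. Also, the filter may not look at the features, although the survey pipelines that motivate [KMKC26] cut on several measured quantities at once. Algorithms for joint truncation of $(x,y)$ require Gaussian features [LMZ24, VW26].

> **Main Question.** Can $w^\star$ be estimated in polynomial time with no assumption on the features or on the survival probability? Can the unknown survival set depend on the features?

**Our Contributions.** We answer both questions positively. Let $x$ be an observed feature vector, and let $y,y'$ be two independent observed responses at $x$. Our bounds are stated in terms of
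$$\vartheta=\min_{\|v\|=1}\mathbb E\min\{1,\langle v,x\rangle^2(y-y')^2\}.$$
Without the clipping at $1$, this is twice the least eigenvalue of the Fisher information of $y\mid x$ when $S^\star$ is *known*. It vanishes only if the observed features lie in a proper subspace, and then $w^\star$ cannot be identified.

**Theorem 1.1** (Informal; see Theorems 3.1 and 3.2 and Corollary 3.3). *Let $\mathcal D$ be any distribution and suppose $\vartheta>0$. With probability $0.99$, one can find $\widehat w$ with $\|\widehat w-w^\star\|\le\varepsilon$ in polynomial time from*

1. *$\widetilde O\big(dk/(\vartheta\varepsilon^2)\big)$ samples, whatever the survival probability, if $S^\star$ is a union of $k$ intervals of responses;*
2. *$\widetilde O\big((d+k\log(e/\alpha))/(\vartheta\varepsilon^2)\big)$ samples, if more generally $S^\star$ is the complement of a union of $O(k)$ boxes, each constraining $y$ and $O(1)$ unknown coordinates of $x$.*

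A few remarks compare this with earlier results.

- Under the assumptions of [KMKC26], part 2 gives
$$n=\widetilde O\Big(\frac{(\sigma+\beta)^4}{\rho^6}\cdot\frac{d+k}{\alpha^2\varepsilon^2}\Big).$$
No parameter remains in an exponent, $R$ does not appear, and four moments can replace sub-Gaussianity. The factor $d/(\alpha^2\varepsilon^2)$ is necessary even for known $S^\star$.
- A small $\alpha$ is costly only through $\vartheta$. If the intervals have length $\Omega(1)$ and the observed features satisfy a small-ball condition, the sample size is polylogarithmic in $1/\alpha$, with no moment assumption.
- To our knowledge, part 2 is new even for Gaussian features. For $k$ generic boxes, the bound of [VW26] is $d^{O(k)}/\varepsilon^2$.

**Technical Overview.** The algorithm of [KMKC26] first learns $S^\star$, by comparing the responses with synthetic ones drawn from a least-squares warm start. That comparison causes the large exponent, and the warm start relies on tail bounds. We fit the regressor and the set together, with no warm start.

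**Issue I: Likelihood ratios without moments.** A log-likelihood ratio depends on $w$ through a concave function of the single number $\langle w,x\rangle$. Its level sets therefore have combinatorial dimension $O(d)$ for every $\mathcal D$. After clipping, this gives a uniform bound with a fast rate.

**Issue II: Too many candidate holes.** Any box containing no sample could have been truncated, and choosing $k$ of them is a non-convex problem. We let the model damp each empty box $H$ by a factor $e^{-\gamma_H}$, at a price proportional to $\gamma_H$. The resulting program is convex. Empty boxes have little true mass, so damping them cannot pay for a wrong regressor. Damping the true holes with $\gamma_H\approx\log(n/\alpha)$ is as good as removing them.

**Issue III: Holes with unbounded influence.** If $\alpha$ is unrestricted, a hole of tiny fitted mass can move the estimate arbitrarily far. Here we delete gaps between responses outright, choosing them at random according to their influence on the likelihood equations. We show that whenever the current fit is inaccurate, a true hole is deleted with probability $\Omega(1/d)$. Only $O(dk)$ rounds can then be inaccurate.

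### 1.1 Related Works

**Truncated Regression.** Known survival sets are treated in [DGTZ19, IZD20, DSYZ21]. For Gaussian data, [KTZ19] bound the sample complexity under an unknown set from a VC class. Algorithms for Gaussian data are given by [LMZ24], for sets of bounded surface area, halfspaces and single boxes, and by [VW26], for sets whose boundary lies in the zero set of a low-degree polynomial. Boxes in hidden directions lead to statistical query lower bounds [DKPZ24], whereas our boxes are axis-parallel. Pairwise conditional likelihoods [LQ00, NZL17] cancel any selection that depends on $y$ alone. They also cancel the intercept, and they do not cover joint truncation.

**Ideas We Build On.** Deleting gaps between consecutive positive samples comes from [KMKC26]. Listing all constraints consistent with the positive samples goes back to Valiant [Val84]. Our convex program is a conditional form of $\ell_1$-regularized maximum entropy estimation from presence-only data [DPS07]. The progress argument for Issue III follows the pattern of Clarkson's algorithm for linear programming [Cla95]. Influence is measured with the Huber-type Lewis weights of [CP15, JLLS24].

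## 2 Preliminaries and Model

**Notation.** Vector norms are Euclidean, and $C,c,C_1,\dots$ are positive universal constants. For a sample size $n$ and confidence $\delta\in(0,1/2)$, put
$$b=\log(20n/\delta).$$
We write $\widetilde O(N)$ for $N\,\mathrm{polylog}(N/\delta)$, and $\nu$ for $\mathcal N(0,1)$. The section of $H\subseteq\mathbb R^d\times\mathbb R$ at $x$ is $H_x=\{y:(x,y)\in H\}$. Families of sets are assumed to satisfy the usual measurability conditions.

**Definition 1** (Model). Draw $x\sim\mathcal D$ and $y\sim\mathcal N(\langle w^\star,x\rangle,1)$. Let $p(x)=\Pr[(x,y)\in S^\star\mid x]$, and suppose $\mathbb E_{\mathcal D}\,p\ge\alpha>0$. The observed law $P$ is that of $(x,y)$ conditioned on $(x,y)\in S^\star$. Unmarked expectations are under $P$.

The conditional law $P_x$ of the observed response satisfies the first relation below. The second holds for every $g\ge0$.
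$$dP_x(y)\propto e^{\langle w^\star,x\rangle y}\,\mathbf 1\{y\in S^\star_x\}\,d\nu(y),\qquad \mathbb E\frac{g(x)}{p(x)}\le\frac{\mathbb E_{\mathcal D}\,g}{\alpha}.\tag{1}$$

**Definition 2** (Error). With $(x,y)\sim P$ and $y'\sim P_x$ independent of $y$ given $x$, let
$$\mathrm{err}(w)=\mathbb E\min\{1,\langle w-w^\star,x\rangle^2(y-y')^2\}.$$

Since $\min\{1,st\}\ge\min\{1,s\}\min\{1,t\}$ for $s,t\ge 0$,
$$\mathrm{err}(w)\ge\vartheta\min\{1,\|w-w^\star\|^2\}.\tag{2}$$
The function $\mathrm{err}$ is continuous, and $y\ne y'$ almost surely. So $\vartheta=0$ if and only if $\langle v,x\rangle=0$ almost surely for some $v\neq 0$.

**Definition 3** (Boxes). A *box of width $r$* is a set $\{(x,y):y\in I_0,\ x_{j_1}\in I_1,\dots,x_{j_r}\in I_r\}$, where $I_0,\dots,I_r$ are arbitrary, possibly unbounded, intervals.

The survival sets of [KMKC26] are complements of unions of at most $k+1$ boxes of width $0$.

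**Computation.** We count arithmetic operations on reals, including evaluations of $\exp$, $\log$ and the Gaussian distribution function. The algorithms are given $R\ge\|w^\star\|$. Let $M\ge2$ bound $R$, all $\|x_i\|$ and $|y_i|$, and the reciprocal of the least distance between two responses. Only $\log M$, essentially the bit length of the input, enters the running times.

We use the standard guarantee of the ellipsoid method [Bub15, Theorem 2.4]. Suppose a convex function varies by at most $\Omega$ on a ball, or on a product of a ball and a cube, in $\mathbb R^N$. Then it can be minimized there to additive error $\zeta$ with $\mathrm{poly}(N)\log(2+\Omega/\zeta)$ operations and first-order evaluations.

## 3 Our Results

The first theorem makes no assumption on $\mathcal D$ or $\alpha$.

**Theorem 3.1.** *Let $S^\star=\mathbb R^d\times S$, where $S$ is a union of at most $k$ intervals. Given $k,R,\delta$ and $2n$ samples, Algorithm 1 runs in time $\mathrm{poly}(n,d,\log M)$ and returns a list of vectors. With probability at least $1-\delta$, at least $99\%$ of its entries $w$ satisfy*
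$$\mathrm{err}(w)\le C\,b^2\,\frac{d\,(k+\log(1/\delta))}{n}.$$

The second allows truncation that depends on the features. It replaces $dk$ by $d+k\log(1/\alpha)$.

**Theorem 3.2.** *Let $\mathcal H$ be a family of subsets of $\mathbb R^{d+1}$ that picks out at most $(4n)^\kappa$ subsets of any $2n$ points, where $\kappa\ge1$. Let the complement of $S^\star$ be a union of at most $k$ members of $\mathcal H$, where $k\ge1$. Given $\alpha,R,\delta$ and $n$ samples, Algorithm 2 returns $\widehat w$ such that, with probability at least $1-\delta$,*
$$\mathrm{err}(\widehat w)\le C\,b^2\,\frac{d+k\kappa\,(b+\log(1/\alpha))}{n}.$$
*For boxes of width $r$ and $n\ge d$, one may take $\kappa=3r+2$, and the running time is $(dn)^{O(r+1)}\log M$.*

Algorithm 2 is not told $k$ or which features the boxes use. For a general VC class, $\kappa$ can be its VC dimension, but we then make no claim about running time.

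**Corollary 3.3.** *Let $\vartheta>0$ and $\varepsilon\in(0,1)$. With probability $1-\delta$, one obtains $\|\widehat w-w^\star\|\le\varepsilon$ from*
$$\widetilde O\Big(\frac{dk}{\vartheta\varepsilon^2}\Big)\qquad\text{and}\qquad\widetilde O\Big(\frac{d+k\kappa\log(e/\alpha)}{\vartheta\varepsilon^2}\Big)$$
*samples, in the settings and running times of Theorems 3.1 and 3.2 respectively.*

The next statement bounds $\vartheta$ in familiar terms.

**Proposition 3.4.** *Let $\rho\in(0,1]$.*

*(a) If $\mathbb E[xx^\top]\succeq\rho^2I$ and $\mathbb E_{\mathcal D}\langle v,x\rangle^4\le\sigma_4^4$ for all unit $v$, then $\vartheta\ge\alpha^2\rho^6/(256\sigma_4^4)$.*

*(b) Suppose every $S_x^\star$ is a union of intervals of length at least $\ell_0$, and $P(|\langle v,x\rangle|\ge\rho)\ge\zeta$ for all unit $v$. Then $\vartheta\ge c\,\zeta\rho^2\min\{\ell_0^2,\,1/\log(8/(\alpha\zeta))\}$.*

The assumptions of [KMKC26] imply those of (a) with $\sigma_4=O(\sigma+\beta)$, which gives the sample bound in the introduction. In that setting $M\le\mathrm{poly}(n,d,R,\sigma_4,1/\alpha,1/\delta)$ with probability $1-\delta$. This follows from Markov's inequality and the fact that $y$ has density at most $1/\alpha$. So the running time is also a fixed polynomial in all parameters.

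**Proposition 3.5.** *For every $a\in(0,1]$ and $\varepsilon\le1/48$, there is a family of instances with the known survival interval $[-a,a]$ and with $\sigma,\beta,R=O(1)$, $\rho=1$, $\alpha=\Theta(a)$, $\vartheta=\Theta(a^2)$, on which accuracy $\varepsilon$ with probability $2/3$ requires $\Omega(d/(a^2\varepsilon^2))$ samples.*

**Remark 3.6** (Other response models). The proof of the error bound in Theorem 3.2 uses only the exponential form of the response law. It holds verbatim for any probability measure $\nu$ with an everywhere finite moment generating function, and the program stays convex. This covers Poisson and logistic regression, for which unknown truncation was raised as an open direction in [KMKC26].

**Outline of This Section.** We now describe the two algorithms, and defer all proofs to the appendices. Since $\mathrm{err}\le1$, each algorithm may simply return $0$ when $n$ is so small that its guarantee is vacuous.

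### 3.1 Deleting Influential Gaps

Let $\psi(z)=z^2/(1+|z|)$, a smooth version of the Huber loss. The following lemma is a special case of the weights in [JLLS24]. We prove it in Appendix B.1 for completeness.

**Lemma 3.7.** *Let $a_1,\dots,a_N\in\mathbb R^d$, $\pi_1,\dots,\pi_N\in(0,1]$ and $\Lambda\ge1$. In time $\mathrm{poly}(N,d)\log\log(4+\Lambda/\min_j\pi_j)$, one can compute $\lambda_j\ge0$ such that $\sum_j\pi_j\psi(\lambda_j)\le d\Lambda$ and, for all $j$ and all $\Delta\in\mathbb R^d$,*
$$|\langle a_j,\Delta\rangle|\le\lambda_j\max\Big\{1,\ \frac2\Lambda\sum_l\pi_l\,\psi(\langle a_l,\Delta\rangle)\Big\}.$$

**Algorithm 1** (Gap deletion). Set $m=\lceil2\cdot10^4\,d\,(k+\log(4/\delta))\rceil$, $L_0=C_1b$ and $\Lambda_0=C_3b^2m$. Assume $n\ge\Lambda_0$.

The responses of the first $n$ samples cut $\mathbb R$ into $n+1$ open *gaps*. Delete the two unbounded gaps. Call the other $n$ samples $(x_i,y_i)$. Repeat the following steps $m$ times, where $A$ is the union of the gaps remaining at the start of the round.

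1. Minimize
$$F_A(w)=\sum_{i:\,y_i\in A}\log\int_Ae^{\langle w,x_i\rangle(z-y_i)}\,d\nu(z)$$
over $\|w\|\le R$, to additive error $1/(8nM^6)$. Append the result $w$ to the list.
2. Let $\widehat P_i$ be $\mathcal N(\langle w,x_i\rangle,1)$ conditioned on $A$. A *pair* $(i,G)$ is an index with $y_i\in A$ together with a gap $G\subseteq A$. For each pair put
$$\pi_{iG}=\widehat P_i(G),\qquad a_{iG}=\big(\mathbb E_{\widehat P_i}[z\mid z\in G]-y_i\big)\,x_i .$$
3. Let $W_G=\sum_i\pi_{iG}$, and call $G$ *heavy* if $W_G\ge8L_0$. Put $W=\sum_{G\text{ heavy}}W_G$ and $\Lambda=\Lambda_0+W$. Compute the numbers $\lambda_{iG}$ of Lemma 3.7.
4. Draw a pair $(i,G)$ with probability proportional to $\pi_{iG}\psi(\lambda_{iG})$. Delete $G$ and the gap containing $y_i$.
5. Draw a heavy gap with probability $W_G/W$ and delete it.

Step 4 or 5 is skipped if its total weight is zero.

### 3.2 A Convex Program for Feature-Dependent Truncation

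Call a set *empty* if it contains no sample. Let $\mathcal E$ be a family of empty members of $\mathcal H$ such that every empty member of $\mathcal H$ is contained in a member of $\mathcal E$. In general one may take all the empty members. For boxes, take the empty boxes whose intervals are open, with endpoints among the sample coordinates and $\pm\infty$.

**Algorithm 2** (Penalized damping). Set $L=C_4\kappa b^2$ and $B=b+\log(1/\alpha)$. For finitely supported $\gamma\in[0,B]^{\mathcal E}$, let $\Gamma=\sum_H\gamma_H\mathbf 1_H$ and
$$F(w,\gamma)=\sum_{i=1}^n\log\int e^{\langle w,x_i\rangle(z-y_i)-\Gamma(x_i,z)}\,d\nu(z)+L\sum_H\gamma_H .$$
Minimize $F$ over $\|w\|\le R$ and $\gamma$, to additive error $1$. Return the $w$-component.

The function $F$ is jointly convex, because the logarithm of an integral of exponentials of affine functions is convex.

## 4 Conclusion

Regression under unknown truncation to $k$ intervals can be solved in polynomial time whenever the clipped information $\vartheta$ is not too small, whatever the tails of the features or the survival probability. Several questions remain. We have not shown that our dependence on $k$ is optimal. We do not know whether $\widetilde O(d+k)$ can replace $\widetilde O(dk)$ in polynomial time with no dependence on $\alpha$. We also do not know whether the factor $\log(1/\alpha)$ can be removed for feature-dependent sets.

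## A Additional Preliminaries

### A.1 Useful Facts

We use one result from empirical process theory, the relative deviation inequality of Vapnik and Chervonenkis. The form below follows from [BBL05, Theorem 5.1].

**Fact A.1.** *Let a family $\mathcal A$ pick out at most $\Pi$ subsets of any $2n$ points. Let $Q_n$ be the empirical measure of $n$ independent draws from $Q$. Let $\tau\ge1$ and $\eta=(\log\Pi+\tau)/n$. With probability at least $1-e^{-\tau}$, every $A\in\mathcal A$ satisfies*
$$|Q_n(A)-Q(A)|\le C\big(\sqrt{\eta\,Q(A)}+\eta\big).$$

Define
$$\bar z=\min\{b,\max\{z,-2\}\},\qquad\chi(z)=z+\tfrac14\psi(z),\qquad\Phi(z)=\begin{cases}e^z,&z\le1,\\ ez,&z\ge1.\end{cases}$$
The function $\psi$ is even and convex, and $s/(1+s)\le\psi'(s)\le1$ for $s\ge0$. Hence $\chi$ is increasing and $\frac54$-Lipschitz. The function $\Phi$ is convex, increasing, $e$-Lipschitz and at most $\exp$. Moreover,
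$$\psi(z)\le|z|\le1+\psi(z),\qquad\psi(z+z')\le2\psi(z)+2\psi(z'),\qquad e^z\ge1+z+\tfrac12\psi(z).\tag{3}$$
The second relation follows from convexity and $\psi(2z)\le4\psi(z)$. The third follows from the Taylor series for $z\ge0$, and from $e^{-s}\ge(2-s)/(2+s)$ for $z=-s<0$. Finally,
$$\Phi(z)\ge1+\bar z+\tfrac12\psi(\bar z),\qquad\min\{1,(z-z')^2\}\le4\psi(\bar z)+4\psi(\bar z').\tag{4}$$
In the first inequality, the right side is negative for $z\le-2$ and at most $\frac52z$ for $z\ge1$, and (3) covers the remaining range. The second follows from $\min\{1,z^2\}\le2\psi(\bar z)$.

### A.2 A Uniform Bound for Clipped Likelihood Ratios

**Lemma A.2.** *Let $f(t;x,y)$ be concave in $t\in\mathbb R$, and put $f_\Delta(x,y)=f(\langle\Delta,x\rangle;x,y)$. Suppose $\mathbb E\,\Phi(f_\Delta)\le1$ for all $\Delta\in\mathbb R^d$. For $\tau\ge1$, with probability at least $1-e^{-\tau}$, every $\Delta$ satisfies*
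$$\sum_{i=1}^n\chi\big(\bar f_\Delta(x_i,y_i)\big)\le-\frac n8\,\mathbb E\,\psi(\bar f_\Delta)+Cb\,(db+\tau).$$

*Proof.* We integrate over level sets, as is usual for VC-major classes (see [Bar16]). Write $V=\mathbb E\psi(\bar f_\Delta)$. By (4), $\mathbb E\bar f_\Delta\le-V/2$, so $\mathbb E\chi(\bar f_\Delta)\le-V/4$.

Let $g_\Delta$ be $\chi(\bar f_\Delta)$ rounded toward zero to a multiple of $1/n$. Then $|g_\Delta|\le2|\bar f_\Delta|\le2b$ and $\mathbb E\psi(g_\Delta)\le4V$. Consider the sets $\{g_\Delta>s\}$ and $\{g_\Delta<-s\}$ for all $\Delta$ and all $s>0$. Because of the rounding, only $O(bn)$ levels need to be considered.

Fix a level and $2n$ points. The function $g_\Delta$ is a nondecreasing function of a concave function of $\langle\Delta,x\rangle$. So membership of a point is decided by whether $\langle\Delta,x\rangle$ lies in an interval that does not depend on $\Delta$. The pattern is therefore constant on each face of an arrangement of at most $4n$ hyperplanes in $\mathbb R^d$, and there are at most $(8n+1)^d$ faces.

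Thus Fact A.1 applies to all these sets with $\eta=C(db+\tau)/n$. Integrating over $s$ gives, for the empirical measure $P_n$ and all $\Delta$,
$$|(P_n-P)g_\Delta|\le C\sqrt\eta\int_0^{2b}\sqrt{P(|g_\Delta|>s)}\,ds+Cb\eta .$$
By Cauchy–Schwarz, the integral is at most
$$\frac1n+\Big(\int_{1/n}^{2b}\frac{ds}{\psi'(s)}\Big)^{1/2}\big(\mathbb E\psi(g_\Delta)\big)^{1/2}\le\frac1n+C\sqrt{bV},$$
because $1/\psi'(s)\le1+1/s$ and $b\ge\log n$. Undoing the rounding,
$$P_n\chi(\bar f_\Delta)\le-V/4+C\sqrt{b\eta V}+Cb\eta\le-V/8+C'b\eta.\qquad\square$$

The next lemma controls the part removed by clipping at $b$. For a law $Q$ on $\mathbb R$, let $q^\pm(y)=Q\{z:\pm(z-y)\ge0\}$. If $y\sim Q$, then $\Pr[q^\pm(y)\le s]\le s$ for all $s\ge0$.

**Lemma A.3.** *Let $\Gamma\ge0$ be bounded, and choose the sign so that $\pm t\ge0$. If $q^\pm(y)>0$, then*
$$-\log\mathbb E_{z\sim Q}\,e^{t(z-y)-\Gamma(z)}\le\log\frac1{q^\pm(y)}+\mathbb E_{z\sim Q}\big[\Gamma(z)\mid\pm(z-y)\ge0\big].$$

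*Proof.* Restrict the expectation to the event $\pm(z-y)\ge0$, on which $t(z-y)\ge0$. Then apply Jensen's inequality. $\square$

## B Detailed Proof of Theorem 3.1

### B.1 Proof of Lemma 3.7 (Influence Weights)

Work in the span of the $a_j$, and write $\|a\|_\Sigma^2=a^\top\Sigma a$. For $\Sigma\succ0$, define
$$\mathcal T(\Sigma)=\frac1\Lambda\sum_j\frac{\pi_j\,a_ja_j^\top}{1+\|a_j\|_{\Sigma^{-1}}}.$$
This map preserves the order $\preceq$, and $\mathcal T(\theta\Sigma)\succeq\sqrt\theta\,\mathcal T(\Sigma)$ for $\theta\in(0,1]$.

Let $\Sigma_0=\Lambda^{-1}\sum_j\pi_ja_ja_j^\top$ and $\Sigma_{t+1}=\mathcal T(\Sigma_t)$. Since $\|a_j\|^2_{\Sigma_0^{-1}}\le\Lambda/\pi_j$, we have $\theta\Sigma_0\preceq\Sigma_1\preceq\Sigma_0$ with $1/\theta=1+\sqrt{\Lambda/\min_j\pi_j}$. By induction, $\theta^{2^{-t}}\Sigma_t\preceq\Sigma_{t+1}\preceq\Sigma_t$. So within the stated time we reach $\Sigma$ with $\Sigma/2\preceq\mathcal T(\Sigma)\preceq\Sigma$.

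Put $\lambda_j=\|a_j\|_{\Sigma^{-1}}$. Then $\sum_j\pi_j\psi(\lambda_j)=\Lambda\operatorname{tr}(\Sigma^{-1}\mathcal T(\Sigma))\le d\Lambda$.

Let $u_j=\langle a_j,\Delta\rangle$ and $s=\|\Delta\|_\Sigma$, so that $|u_j|\le s\lambda_j$. If $s\ge1$, then $1+\lambda_j\ge(1+|u_j|)/s$, and
$$\frac{s^2}2\le\frac1\Lambda\sum_j\frac{\pi_ju_j^2}{1+\lambda_j}\le\frac s\Lambda\sum_j\pi_j\psi(u_j).$$
Hence $s\le\max\{1,\frac2\Lambda\sum_j\pi_j\psi(u_j)\}$. $\square$

### B.2 Two High-Probability Events

Call $J\subseteq S$ *admissible* if it is the union of all but at most $4m$ of the gaps. Let $P_x^J=P_x(\cdot\mid J)$ and
$$f^J(t;x,y)=\mathbf 1\{y\in J\}\Big(ty-\log\mathbb E_{z\sim P_x^J}\,e^{tz}\Big).$$

**Lemma B.1.** *For suitable $C_1,C_2$, the following hold together with probability at least $1-\delta/2$.*

*(i) For every gap $G$, each of $nP(y\in G)$, $\#\{i:y_i\in G\}$ and $\sum_iP_{x_i}(G)$ is at most $L_0$.*

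*(ii) For every admissible $J$ and every $\Delta$,*
$$\sum_i\chi\big(\max\{f^J_\Delta(x_i,y_i),-2\}\big)\le-\frac n8\,\mathbb E\,\psi(\bar f^J_\Delta)+C_2b^2m .$$

*Proof.* Apply Fact A.1 to intervals and the first sample. With probability $1-e^{-b}$, all gaps have $nP(y\in G)\le Cb$. From now on, condition on the first sample.

The other two quantities in (i) are sums of independent $[0,1]$-valued variables with total mean $nP(y\in G)$. By the Chernoff bound, each exceeds $2nP(y\in G)+b$ with probability at most $e^{-b}$. So (i) fails with probability at most $(2n+3)e^{-b}\le\delta/4$.

For (ii), fix $J$ and put $\tau=4m\log(n+2)+b=O(mb)$. The function $f^J$ is concave in $t$, and $\mathbb E\Phi(f^J_\Delta)\le\mathbb E\exp(f^J_\Delta)=1$. So Lemma A.2 applies. It remains to remove the clipping at $b$.

If $y_i\in J$, let $q_i$ be the smaller of $q^\pm(y_i)$ for the law $P^J_{x_i}$, and let $\xi_i=(\log(1/q_i)-b)_+$. Otherwise let $\xi_i=0$. Lemma A.3 with $\Gamma=0$ gives $f^J_\Delta(x_i,y_i)\le b+\xi_i$ for every $\Delta$. Removing the clipping therefore adds at most $\frac54\sum_i\xi_i$.

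We have $\Pr[\xi_i>s]\le2e^{-b-s}$, so $\mathbb Ee^{\xi_i/2}\le1+2e^{-b}\le1+1/n$. Hence $\sum_i\xi_i\le2+2\tau$ with probability $1-e^{-\tau}$. Since $d\le m$, this proves (ii) for one $J$ with probability $1-2e^{-\tau}$. There are at most $(n+2)^{4m}$ admissible sets, so (ii) fails with probability at most $2e^{-b}\le\delta/10$. $\square$

Choose $C_3$ so that
$$\Lambda_0/100\ge\max\{1+C_2b^2m,\ 9L_0m\}.\tag{5}$$
For the error analysis, fix samples satisfying Lemma B.1.

### B.3 Analysis of One Round

A bounded gap is *bad* if it is not contained in $S$. Its endpoints then lie in different components of $S$, so there are fewer than $k$ bad gaps. A pair $(i,G)$ is *bad* if $G$ or the gap containing $y_i$ is bad, and *good* otherwise. Put
$$T=\sum_{\text{bad}}\pi_{iG},\qquad Y=\sum_{\text{bad}}\pi_{iG}\,\psi(\lambda_{iG}).$$
Call the round *clean* if $T\le\Lambda/100$ and $Y\le\Lambda/100$.

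**Lemma B.2.** *In a clean round, $\mathrm{err}(w)\le C\Lambda_0/n$.*

*Proof.* Let $J$ be the union of the remaining gaps that are not bad. It misses at most $2+3m+k\le4m$ gaps, so it is admissible. The good pairs are those with $y_i\in J$ and $G\subseteq J$.

Put $\Delta=w-w^\star$ and $I=\{i:y_i\in J\}$. For $i\in I$, define
$$\omega_i=\widehat P_i(J),\qquad Q_i=\widehat P_i(\cdot\mid J),\qquad \ell_i(z)=f^J_\Delta(x_i,z),\qquad f_i=\ell_i(y_i).$$
Because $J\subseteq S$, the function $\ell_i$ equals $\log(dQ_i/dP^J_{x_i})$ on $J$. Thus $K_i=\mathbb E_{Q_i}\ell_i$ is the Kullback–Leibler divergence of $Q_i$ from $P^J_{x_i}$.

With $u_{iG}=\langle a_{iG},\Delta\rangle$ and $V=\mathbb E\psi(\bar f^J_\Delta)$, set
$$X=\sum_{i\in I}\omega_i\Big(K_i+\frac{\psi(f_i)}4\Big)+\frac{nV}8,\qquad Z=\sum_{\text{bad}}\pi_{iG}|u_{iG}|,\qquad\Psi=\sum_{\text{all pairs}}\pi_{iG}\,\psi(u_{iG}).$$
Here $X$ measures the error of the fit, and $Z$ measures the influence of the bad pairs. For a good pair,
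$$\pi_{iG}=\omega_iQ_i(G),\qquad u_{iG}=\mathbb E_{Q_i}[\ell_i(z)-f_i\mid z\in G].\tag{6}$$

*Step 1: $Z$ controls $X$.* Since $A\subseteq[-M,M]$, we have $\nabla^2F_A\preceq nM^4I$. Also $\|\Delta\|\le2M$. If $\langle\nabla F_A(w),\Delta\rangle>1$, the feasible point $w-\Delta/(4nM^6)$ would lower $F_A$ by more than $1/(8nM^6)$. This is impossible, so
$$\sum_{\text{all pairs}}\pi_{iG}u_{iG}=\langle\nabla F_A(w),\Delta\rangle\le1.$$
By (6), this gives $\sum_{i\in I}\omega_i(K_i-f_i)\le1+Z$.

Since $\chi$ is increasing and $\chi(-2)\ge-2$,
$$\omega_i\chi(f_i)\le\chi(\max\{f_i,-2\})+2(1-\omega_i).$$
Moreover $\sum_{i\in I}(1-\omega_i)\le T$, and indices outside $I$ contribute zero to Lemma B.1(ii). Hence
$$\sum_{i\in I}\omega_i\chi(f_i)+\frac{nV}8\le2T+C_2b^2m.$$
Adding the two bounds and using (5),
$$X\le Z+2T+\Lambda/100\le Z+3\Lambda/100.\tag{7}$$

*Step 2: $X$ controls $Z$.* By (3), $\mathbb E_{Q_i}\psi(\ell_i)\le2\,\mathbb E_{Q_i}[e^{-\ell_i}-1+\ell_i]=2K_i$. So (6), Jensen's inequality and (3) give
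$$\Psi\le Z+\sum_{i\in I}\omega_i\,\mathbb E_{Q_i}\psi(\ell_i-f_i)\le Z+\sum_{i\in I}\omega_i\big(4K_i+2\psi(f_i)\big)\le Z+8X .$$
By Lemma 3.7, the inequality $\lambda\le1+\psi(\lambda)$, and cleanness,
$$Z\le(T+Y)\max\{1,2\Psi/\Lambda\}\le\frac{\Lambda+2\Psi}{50}\le\frac{\Lambda+2Z+16X}{50}.$$
Thus $Z\le\Lambda/48+X/3$. Substituting in (7) gives $X\le\Lambda/10$.

*Step 3: the scale $\Lambda$ is small.* Let $U$ be the union of the heavy gaps inside $J$. There are at most $W/(8L_0)$ of them. The Donsker–Varadhan inequality applied to $\mathbf 1_U$ gives
$$Q_i(U)\le K_i+2P^J_{x_i}(U)\le K_i+2P_{x_i}(U)+2P_{x_i}(J^c).$$
A pair that contributes to $W$ is either bad, or good with $G\subseteq U$. By Lemma B.1(i),
$$W\le T+\sum_{i\in I}\omega_iQ_i(U)\le T+X+\frac W4+8L_0m .$$
With (5), this gives $\frac34W\le0.12\,\Lambda$. Hence $W\le\Lambda/2$, and so $\Lambda\le2\Lambda_0$.

*Step 4: conclusion.* If $y,y'\in J$, then $\langle\Delta,x\rangle(y-y')=f^J_\Delta(x,y)-f^J_\Delta(x,y')$. By (4) and Lemma B.1(i),
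$$\mathrm{err}(w)\le2P(y\notin J)+8V\le\frac{8L_0m+64X}n\le\frac{C\Lambda_0}n.\qquad\square$$

**Lemma B.3.** *Given the past, a round that is not clean deletes a bad gap with probability at least $1/(100d)$.*

*Proof.* Suppose $Y>\Lambda/100$. The total weight in Step 4 of Algorithm 1 is at most $d\Lambda$. So that step draws a bad pair with probability at least $1/(100d)$, and it then deletes a bad gap.

Suppose instead $T>\Lambda/100$. By Lemma B.1(i), the pairs with $y_i$ in a bad gap have total weight at most $kL_0$. The pairs whose gap $G$ is bad but not heavy have total weight at most $8kL_0$. So the bad heavy gaps have total weight more than $\Lambda/100-9kL_0$, which is at least $W/100$ by (5). Step 5 draws one of them with probability at least $1/100$. $\square$

### B.4 Putting Everything Together

Among the first $t$ rounds, let $N_t$ count those that are not clean, and let $D_t$ count those that delete a bad gap. A Bernoulli variable $\xi$ with mean $p$ satisfies $\mathbb Ee^{-\xi}\le e^{-p/2}$. So by Lemma B.3, $\exp(N_t/(200d)-D_t)$ is a supermartingale.

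Since $D_m\le k$, Markov's inequality gives
$$N_m\le200d\,(k+\log(4/\delta))\le m/100$$
with probability at least $1-\delta/4$. Together with Lemmas B.1 and B.2, this proves the error bound.

For the running time, there are $m\le n$ rounds and $O(n^2)$ pairs. All integrals are Gaussian integrals over intervals. The function $F_A$ varies by at most $4nM^3$ on the ball, so the ellipsoid method performs Step 1 in time $\mathrm{poly}(n,d,\log M)$. Finally, $\pi_{iG}\ge\exp(-CM^4)$, so Lemma 3.7 also takes time $\mathrm{poly}(n,d,\log M)$. $\square$

## C Detailed Proof of Theorem 3.2

### C.1 Empty Sets Are Light

Let $q_i^\pm$ be $q^\pm(y_i)$ for the law $P_{x_i}$. For $H\in\mathcal H$, define
$$\mu_i(H)=P_{x_i}(H_{x_i}),\qquad\mu_i^\pm(H)=P_{x_i}\big(H_{x_i}\mid\pm(z-y_i)\ge0\big).$$

**Lemma C.1.** *With probability at least $1-\delta/2$, all $q_i^\pm$ are at least $e^{-b}$, and every empty $H\in\mathcal H$ satisfies*
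$$\sum_i\mu_i(H)\le C\kappa b,\qquad\sum_i\mu_i^\pm(H)\le C\kappa b^2 .$$

*Proof.* The bound on the $q_i^\pm$ fails with probability at most $2ne^{-b}$. By Fact A.1, with probability $1-e^{-b}$, every empty $H$ has $nP(H)\le C\kappa b$.

Let $\mathsf K_i$ be a sub-probability measure on $\mathbb R^{d+1}$ that is a fixed function of $(x_i,y_i)$. We claim that, with probability at least $1-2e^{-b}$,
$$\sum_i\mathsf K_i(H)\le C'\big(n\,\mathbb E\,\mathsf K_1(H)+\kappa b\big)\quad\text{for all }H\in\mathcal H.\tag{8}$$

To see this, draw a point from each $\mathsf K_i$, placing the missing mass on a dummy point outside every set. These points are i.i.d. By Fact A.1, with probability $1-e^{-b}$, the number $N(H)$ of them in $H$ is at most $C(n\mathbb E\mathsf K_1(H)+\kappa b)$ for all $H$.

Suppose the data violate (8) for some $H$, with $C'=2C+8$. Given the data, $N(H)$ has mean at least $8$ and variance at most its mean. By Chebyshev's inequality, it is at least half its mean with probability at least $1/2$, and this violates the preceding bound. The claim follows.

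Apply (8) to $\mu_i$, for which $\mathbb E\mu_1(H)=P(H)$. Apply it also to $\mathsf K_i=\mathbf 1\{q_i^\pm\ge e^{-b}\}\mu_i^\pm$. Here $\mathsf K_i(H)\le\mu_i(H)\min\{1/q_i^\pm,e^b\}$, and
$$\mathbb E\big[\min\{1/q_i^\pm,e^b\}\mid x_i\big]\le1+\int_1^{e^b}\frac{ds}s=1+b .$$
So $\mathbb E\mathsf K_1(H)\le(1+b)P(H)$. The total failure probability is at most $(2n+7)e^{-b}\le\delta/2$. $\square$

### C.2 Separating the Regressor from the Damping

The vector $\gamma$ has too many coordinates for a union bound. We therefore compare the damped likelihood with a surrogate that does not involve $\gamma$.

Let $c_x(t)$ be the unique solution $c$ of $\mathbb E_{z\sim P_x}\Phi(tz-c)=1$. This is a shortfall risk in the sense of [FS02]. It exists because the left side decreases continuously and strictly from $\infty$ to $0$. The epigraph of $c_x$ is the convex set $\{(t,c):\mathbb E_{P_x}\Phi(tz-c)\le1\}$. Hence
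$$f(t;x,y)=ty-c_x(t)$$
is concave in $t$, and it satisfies the hypothesis of Lemma A.2.

Given $(w,\gamma)$, put $\Delta=w-w^\star$, $t_i=\langle\Delta,x_i\rangle$, $f_i=f_\Delta(x_i,y_i)$, and
$$\ell_i=-\log\mathbb E_{z\sim P_{x_i}}e^{t_i(z-y_i)-\Gamma(x_i,z)},\qquad g_i=\sum_H\gamma_H\,\mu_i(H),\qquad g_i'=\sum_H\gamma_H\big(\mu_i^+(H)+\mu_i^-(H)\big).$$

**Lemma C.2.** *If $q_i^+,q_i^-\ge e^{-b}$, then $\ell_i\le\bar f_i+g_i'+2e(b+2)g_i$.*

*Proof.* Lemma A.3 gives $\ell_i\le b+g_i'$. If $2eg_i>1$, the claim follows because $\bar f_i\ge-2$.

Otherwise, let $s=2eg_i\le1$ and $c=\log\mathbb E_{P_{x_i}}e^{t_iz-\Gamma(x_i,z)}$. Note that $g_i=\mathbb E_{P_{x_i}}\Gamma(x_i,z)$. Since $\Phi$ is $e$-Lipschitz and at most $\exp$,
$$\mathbb E_{P_{x_i}}\Phi(t_iz-c-s)\le\mathbb E_{P_{x_i}}e^{t_iz-\Gamma(x_i,z)-c-s}+eg_i=e^{-s}+\frac s2\le1 .$$
So $c_{x_i}(t_i)\le c+s$, and $\ell_i=t_iy_i-c\le f_i+s$. Combining the two bounds,
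$$\ell_i\le\min\{f_i,b\}+g_i'+s\le\bar f_i+g_i'+s.\qquad\square$$

### C.3 Putting Everything Together

Three events hold together with probability at least $1-\delta$:

- the conclusion of Lemma C.1;
- the conclusion of Lemma A.2 for the surrogate $f$, with $\tau=b$;
- $\sum_i1/p(x_i)\le e^B$, which by (1) and Markov's inequality fails with probability at most $ne^{-b}$.

Assume all three, and let
$$F^\star=\sum_i\log\int_{S^\star_{x_i}}e^{\langle w^\star,x_i\rangle(z-y_i)}\,d\nu(z).$$

**Lower bound at every point.** Restricting the integrals in $F$ to $S^\star_{x_i}$ gives
$$F(w,\gamma)-F^\star\ge-\sum_i\ell_i+L\sum_H\gamma_H.$$
By Lemma C.1, for $C_4$ large enough,
$$\sum_i\big(g_i'+2e(b+2)g_i\big)\le L\sum_H\gamma_H.$$
Now use Lemma C.2, the inequality $\bar f_i\le\chi(\bar f_i)$, Lemma A.2 and (4), in this order:
$$F(w,\gamma)-F^\star\ \ge\ -\sum_i\bar f_i\ \ge\ \frac n8\,\mathbb E\psi(\bar f_\Delta)-Cdb^2\ \ge\ \frac n{64}\,\mathrm{err}(w)-Cdb^2 .$$

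**Upper bound at the truth.** The sets whose union is the complement of $S^\star$ contain no sample, so each lies in a member of $\mathcal E$. Let $\gamma^\star$ equal $B$ on these at most $k$ members and $0$ elsewhere. Then $\Gamma\ge B$ outside $S^\star$, and
$$F(w^\star,\gamma^\star)-F^\star\le\sum_i\log\Big(1+\frac{e^{-B}}{p(x_i)}\Big)+kLB\le1+kLB .$$
The two bounds give $n\,\mathrm{err}(\widehat w)\le64\,(2+kLB+Cdb^2)$, which is the claimed error bound.

**Boxes.** Intervals pick out at most $(4n)^2$ subsets of $2n$ real numbers. So boxes of width $r$ pick out at most $d^r(4n)^{2r+2}\le(4n)^{3r+2}$ subsets of $2n$ points.

Given an empty box, enlarge each of its intervals to the open interval bounded by the nearest sample values outside it, or by $\pm\infty$. No new sample value enters any interval, so the box stays empty. Thus the family $\mathcal E$ of Section 3.2 has the required property, and it has $(dn)^{O(r+1)}$ members.

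Each $\Gamma(x_i,\cdot)$ is constant between consecutive responses. Hence $F$ and its gradient are computed from Gaussian integrals over intervals. We may assume $B,L\le n$, since otherwise the guarantee is vacuous. The partial derivatives in $\gamma$ then lie in $[-n,n]$, and $|F(w,0)|\le nM^4$. So $F$ varies by at most $\mathrm{poly}(n,M,|\mathcal E|)$, and the ellipsoid method gives the stated running time. $\square$

## D Further Consequences and Optimality

### D.1 Proof of Corollary 3.3

With the stated sample sizes, the error bounds are below $\vartheta\varepsilon^2/9$. By (2), any vector meeting such a bound is within $\varepsilon/3$ of $w^\star$. This settles the case of Algorithm 2.

For Algorithm 1, return the entry of the list that is the center of the smallest ball containing more than half of the list. That radius is at most $2\varepsilon/3$, and the ball contains an entry within $\varepsilon/3$ of $w^\star$. $\square$

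### D.2 Proof of Proposition 3.4

Fix a unit vector $v$, and let $u=\langle v,x\rangle$.

(a) The density of $P_x$ is at most $1/(\sqrt{2\pi}\,p(x))$. So, given $x$, we have $|y-y'|\ge p(x)/2$ with probability at least $1/2$. Hence
$$\mathrm{err}(w^\star+v)\ge\tfrac18\,\mathbb E\min\{1,u^2p(x)^2\}.$$
Let $p_0=\alpha\rho^2/(4\sigma_4^2)$. By (1),
$$\mathbb E[u^2;\,p(x)<p_0]\le\frac{p_0\sigma_4^2}\alpha=\frac{\rho^2}4,\qquad\mathbb E[u^2;\,|u|>1/p_0]\le\frac{p_0^2\sigma_4^4}\alpha\le\frac{\rho^2}4 .$$
Outside these two events, $\min\{1,u^2p(x)^2\}\ge u^2p_0^2$. Since $\mathbb Eu^2\ge\rho^2$, we get $\vartheta\ge p_0^2\rho^2/16$.

(b) Let $t=\sqrt{2\log(8/(\alpha\zeta))}$ and $h=\min\{\ell_0/2,\,1/(t+1)\}$. Call $y$ *typical* if $|y-\langle w^\star,x\rangle|\le t$. Under $P$, this fails with probability at most $2e^{-t^2/2}/\alpha=\zeta/4$.

A typical $y\in S^\star_x$ is an endpoint of an open interval of length $h$ inside $S^\star_x$. On that interval, the density of $P_x$ is at least $1/e$ times its value at $y$. So the density at $y$ is at most $e/h$.

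Given $x$ and $y'$, the probability that $y$ is typical and within $h/(4e)$ of $y'$ is therefore at most $1/2$. It follows that $|u|\ge\rho$ and $|y-y'|>h/(4e)$ hold together with probability at least $\zeta/2-\zeta/4$. Hence $\vartheta\ge\zeta\rho^2h^2/(64e^2)$. $\square$

### D.3 Proof of Proposition 3.5

For $\|w\|\le1/2$, let $p_w(x)$ be the mass of $[-a,a]$ under $\mathcal N(\langle w,x\rangle,1)$. Then
$$c\,a\,e^{-\langle w,x\rangle^2/2}\le p_w(x)\le a.$$
Let $\mathcal D_w$ have density $\alpha_w/p_w$ with respect to $\mathcal N(0,I)$, where $\alpha_w$ is the normalizing constant. In the instance $(\mathcal D_w,w)$, the survival probability is $\alpha_w$ and the observed features are exactly $\mathcal N(0,I)$. In particular $\rho=1$.

Under $\mathcal N(0,I)$, the mean of $e^{\langle w,x\rangle^2}$ is at most $\sqrt2$. So $\alpha_w=\Theta(a)$, and the density $\alpha_w/p_w$ is bounded in $L^2$ by a universal constant. By Cauchy–Schwarz, $\mathbb E_{\mathcal D_w}e^{\langle v,x\rangle^2/8}=O(1)$ for all unit $v$, which gives $\sigma,\beta=O(1)$. Proposition 3.4(a) and $|y-y'|\le2a$ give $\vartheta=\Theta(a^2)$.

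The conditional laws of $y$ form an exponential family with variance at most $a^2$. So the Kullback–Leibler divergence between the observed laws for $w$ and $w'$ is at most $a^2\|w-w'\|^2/2$.

By a volume argument, the ball of radius $24\varepsilon$ contains $8^d$ points at mutual distance at least $3\varepsilon$. An estimator with accuracy $\varepsilon$ identifies the true one among them with probability at least $2/3$. Fano's inequality then gives
$$n\,\frac{a^2(48\varepsilon)^2}2\ \ge\ \frac23\log 8^d-\log2\ \ge\ d\log2.\qquad\square$$
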